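\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\op}{\mathrm{op}}
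\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Normalization Matters: Batch Normalization Makes\\ Interpolating Neural Networks Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the kernel regime, a ReLU network of fixed depth that interpolates noisy data in fixed dimension is inconsistent. Optimal rates for such networks rely on a penalty or on early stopping. We prove that batch normalization (BN) can replace both. Consider a fully connected BN--ReLU network of logarithmic depth $L$ and polynomial width, with inputs uniform on the sphere in dimension $d\ge12$. All layers are trained by full-batch gradient descent on the squared loss, differentiating through the batch statistics. We show that:
(1) the network interpolates the data, yet its $L_2$ estimation error has the bias--variance form of ridge regression with penalty $2^L$, with matching upper and lower bounds;
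(2) at an explicit depth it attains the minimax rate over Sobolev balls, with no logarithmic loss and no upper limit on the number of iterations.
This includes the rate $n^{-d/(2d-1)}$ on the Hilbert space of the neural tangent kernel, which Hu, Wang, Lin and Cheng obtained with weight decay.
\end{abstract}

\section{INTRODUCTION}
Deep networks are often trained until they fit every label. Nonparametric theory suggests that this should be harmful when the labels are noisy. Suppose that the data follow
\begin{equation}\label{eq:model}
y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $x_i$ are independent and uniform on the unit sphere $\Sph$, and the $\epsilon_i$ are i.i.d., independent of the inputs, with mean $0$ and variance $\sigma^2\in(0,\infty)$. The dimension $d$ is fixed and $n$ grows.

For this model, \citet{hu2021} argued that an overparametrized one-hidden-layer ReLU network trained by gradient descent (GD) needs regularization. They obtained the minimax rate $n^{-d/(2d-1)}$ for the squared $L_2$ error by adding an $\ell_2$ penalty and stopping within a prescribed range of iterations. Without regularization, the interpolant given by the ReLU neural tangent kernel (NTK) is now known to be inconsistent at every fixed depth \citep{haas2023}.

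\citet{hu2021} close by proposing two directions: multilayer networks, and a nonparametric account of techniques such as batch normalization (BN). \citet{ioffe2015} had already reported that BN has a regularizing effect. It is usually attributed to the randomness of minibatch statistics \citep{luo2019}. With a full batch there is no such randomness, the loss contains no penalty, and the network fits the noise exactly. One would therefore expect it to be inconsistent.

We show that, taken together, the two directions lead to the opposite conclusion. Put
\begin{equation}\label{eq:const}
D=d-1,\qquad \chi=\frac{\pi}{\pi-1}\approx1.467,\qquad \gamma=\frac{2\log2}{\log\chi}\approx3.618 .
\end{equation}
For $d\ge 12$, our contributions are as follows.
\begin{itemize}
\item We determine the order of the worst-case error of the interpolant defined by the tangent kernel of a BN--ReLU network, over a range of logarithmic depths. It has the form familiar from ridge regression with penalty $2^L$. In this sense each BN layer doubles the regularization (Theorem~\ref{thm:risk}).
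\item We prove that GD on a network of polynomial width drives the training loss to zero and approximates this interpolant at all sufficiently late iterations (Theorem~\ref{thm:gd}).
\item We conclude that the trained network attains the minimax rate $n^{-2s/(2s+D)}$ for Sobolev smoothness $D/2\le s\le D-\gamma$. For the class studied by \citet{hu2021}, the required depth is $\frac{d+\gamma}{2d-1}\log_2n+O(1)$. The same network is consistent for every square-integrable target (Theorem~\ref{thm:main}).
\end{itemize}

The main difficulty is that BN couples all inputs. Its tangent kernel depends on the design and is not the iterate of a scalar function. Even with population statistics, one must show that the covariance recursion reaches its decorrelated state from the linear kernel. With empirical statistics, the part of the kernel that carries the signal has relative size about $2^{-L}$, which is smaller than the sampling error $n^{-1/2}$ of a batch mean. We must therefore control relative errors, through a recursion that amplifies perturbations exponentially.

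To our knowledge, this is the first minimax guarantee for a batch-normalized network trained to interpolation. It uses the ordinary ReLU activation, and the depth is the only smoothing parameter.

\section{RELATED WORKS}
\paragraph{Nonparametric Regression with Trained Networks}
The NTK \citep{jacot2018} reduces wide networks to kernel methods \citep{du2019,allenzhu2019}. Following \citet{hu2021}, optimal rates were derived for deep ReLU networks with an $\ell_2$ penalty \citep{suh2022} or a tuned number of iterations \citep{zhou2026}. These estimators do not interpolate. Inconsistency of kernel interpolation in fixed dimension was established by \citet{rakhlin2019}, \citet{buchholz2022} and \citet{haas2023}.

\paragraph{Benign Overfitting}
In high dimension, the tail of the spectrum can act as a ridge penalty \citep{bartlett2020,liang2020}. Our risk analysis borrows their separation into a low-dimensional part and a nearly isotropic remainder. In fixed dimension, singular Nadaraya--Watson estimators interpolate at the minimax rate \citep{belkin2019}. The closest result for networks is due to \citet{haas2023}. They reach the optimal rate up to a factor $\log^2n$ by adding a narrow spike to the kernel, and they realize such spikes at infinite width by adding an $n$-dependent oscillation to the activation.

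Two works use depth instead. \citet{agarwal2021} show that centered activations make the kernel matrix well conditioned at logarithmic depth. Their risk bound involves a norm that changes with the depth, so it does not give a rate for a fixed target. \citet{radha2023} show that infinitely wide and deep networks can implement singular kernel classifiers, which are consistent for a suitable activation. The idea that a ratio of two logarithmic rates, as in \eqref{eq:const}, produces a power-law kernel comes from their work. Both analyses concern pointwise activations.

\paragraph{Batch Normalization}
\citet{yang2019} developed the mean field theory of BN. We use their Laplace transform representation of a layer. They found the constants $\chi$ and $\chi/2$ as large-batch rates at the decorrelated fixed point, assuming that the recursion converges to it. For the population recursion on the sphere we prove this convergence. \citet{jacot2019} related normalization to the chaotic phase, in which the NTK becomes diagonal as the depth grows and generalization is eventually lost \citep{xiao2020}. Our results concern the depths before that happens.

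\section{PRELIMINARIES}
\paragraph{Notation}
Let $P$ be the uniform probability measure on $\Sph$ and $P_n$ the empirical measure of $\bX=(x_1,\dots,x_n)$. We write $Qf=\int f\,dQ$, and $\|\cdot\|_2$, $\|\cdot\|_n$ for the norms of $L_2(P)$, $L_2(P_n)$. The Euclidean norm is $|\cdot|$. If $f_j$ is the projection of $f$ on the spherical harmonics of degree $j$, then $\|f\|_{H^s}^2=\sum_j(1+j)^{2s}\|f_j\|_2^2$. Under Gaussian noise, the minimax rate for the squared $L_2$ error over a ball of $H^s$ is $n^{-2s/(2s+D)}$ \citep{stone1982,yang1999}. The Hilbert space $\cN$ of the one-hidden-layer NTK embeds continuously in $H^{d/2}$, and its minimax rate is $n^{-d/(2d-1)}$ \citep{hu2021}.

A kernel $A$ is isotropic if $A(x,x')$ depends only on $x^\top x'$. Its eigenvalue on degree $j$ is then denoted by $\mu_j(A)$. Products and powers of kernels are pointwise, and $A\preceq B$ means that $B-A$ is positive semidefinite (PSD). Centering with respect to a probability measure $Q$ is
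\[
(\cC_QA)(x,x')=A(x,x')-QA(x,\cdot)-QA(\cdot,x')+(Q\otimes Q)A,\qquad \cC_n=\cC_{P_n}.
\]
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, the depth, the layer, the width or the input points. \emph{Throughout, $d\ge12$ and $n$ is sufficiently large.}

\paragraph{Neural Network Setup}
The network has $L$ hidden layers of width $m$. Let $z^1(x)=W^1x$ and $z^l(x)=m^{-1/2}W^lh^{l-1}(x)$ for $2\le l\le L$, where
\begin{equation}\label{eq:net}
h^l_r(x)=\left(\frac{z^l_r(x)-P_nz^l_r}{\sqrt{\varepsilon+\|z^l_r-P_nz^l_r\|_n^2}}\right)_{\!+},\qquad
f_{\bW}(x)=\bar y+\frac{\tau}{\sqrt m}\,a^\top\big(h^L(x)-P_nh^L\big).
\end{equation}
Each neuron is thus standardized by its own mean and variance on the training inputs, and the same statistics are used at a test point. The constant $\varepsilon\in(0,1/3]$ is the usual stabilizer and is fixed. As in \citet{yang2019}, the BN scale and shift are frozen at $1$ and $0$. The output intercept is at its least squares value, $\bar y$ being the mean label. We take $\tau=1/n$, which makes the random initial output negligible. The entries of $\bW=(W^1,\dots,W^L,a)$ are initialized as independent $N(0,1)$ variables.

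\paragraph{Gradient Descent}
Let $\bu=f_\bW(\bX)\in\RR^n$ and $\Phi(\bW)=\frac12|\by-\bu|^2$. All weights are updated by
\begin{equation}\label{eq:gd}
\bW(k+1)=\bW(k)-\eta\nabla\Phi(\bW(k)).
\end{equation}
The gradient is computed by backpropagation through \eqref{eq:net}, including the means and variances, with $\II\{z\ge0\}$ as the derivative of $z_+$.

\paragraph{Interpolation with the Tangent Kernel}
For a probability measure $Q$ on $\Sph$, start from $\Sigma_1=\Theta_1=\cC_Q(x^\top x')$. Given independent centered Gaussian processes $z$ and $\dot z$ with covariances $\Sigma_l$ and $\Theta_l$, put
\begin{gather}
S^2=\varepsilon+Qz^2,\qquad h=\frac{z_+}{S},\qquad
\dot h=\frac{\II\{z\ge0\}\,\dot z}{S}-\frac{z_+\,Q(z\dot z)}{S^3},\label{eq:hdot}\\
\Sigma_{l+1}=\cC_Q\,\EE[h\otimes h],\qquad
\Theta_{l+1}=\Sigma_{l+1}+\cC_Q\,\EE[\dot h\otimes\dot h].\label{eq:rec}
\end{gather}
We reserve $\Sigma_l,\Theta_l$ for $Q=P$, in which case they are continuous and isotropic. For $Q=P_n$ we write $\hat\Sigma_l,\hat\Theta_l$. Appendix~\ref{app:gd} shows that $\tau^2\hat\Theta_{L+1}$ is the infinite-width tangent kernel of \eqref{eq:net}. Its interpolant is
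\begin{equation}\label{eq:fhat}
\hat f(x)=(\cI\by)(x):=\bar y+\hat\Theta_{L+1}(x,\bX)\,\hat\Theta_{L+1}(\bX,\bX)^{+}\by,
\end{equation}
where $+$ denotes the pseudoinverse.

\section{BATCH NORMALIZATION FROM THE NONPARAMETRIC PERSPECTIVE}\label{sec:kernel}
We first describe the population kernel and then pass to the empirical one. Let $\theta=|x-x'|$ and
\[
q_l=\Sigma_l(x,x),\quad \rho_l=\Sigma_l/q_l,\quad U_l=\chi^{-l}\Theta_l,\quad \hat U_l=\chi^{-l}\hat\Theta_l,\quad
\delta_l=\chi^{-l/2},\quad e_l=\min\{1,\delta_l/\theta\}.
\]

\begin{lemma}\label{lem:env}
For all $l\ge1$, we have $q_l\asymp1$, $U_l(x,x)\asymp1$, $|\rho_l|\lesssim e_l^{\gamma-2}$ and $|U_l|\lesssim l\,e_l^{\gamma}$.
\end{lemma}

The mechanism is the following. The features of two nearby inputs move apart by a factor $\sqrt\chi$ per layer until they decorrelate. After that, the two inputs activate a neuron almost independently, so each layer halves their tangent kernel relative to the diagonal. Since $\delta_l^\gamma=2^{-l}$, this leaves a spike of height one and width $\delta_L$ above a tail of order $2^{-L}\theta^{-\gamma}$, up to the factor $L$. The next lemma gives spectral bounds that are free of this factor.

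\begin{lemma}\label{lem:spec}
Let $K=U_{L+1}$, with $L$ sufficiently large.
\begin{enumerate}
\item[(a)] $\mu_j(K)\gtrsim2^{-L}j^{\gamma-D}$ for $1\le j\le1/\delta_L$.
\item[(b)] For every odd $M$ there is $c_M>0$ such that $K\succeq c_M\,\cC_P(U_L\rho_L^M)$.
\item[(c)] If $l\le L\le\chi^l$, then $K\preceq A+R$ for isotropic PSD kernels $A,R$ with $A(x,x)\lesssim2^{l-L}$ and $|R|\lesssim\sum_{i=l}^L2^{i-L}e_i^{D+1}$.
\end{enumerate}
\end{lemma}

We next show that using the training statistics changes the kernel by a small relative amount, apart from terms that centering removes. Put
\[
\xi=\sqrt{\log n/n},\qquad \vartheta^2=1-(x^\top x')^2,\qquad \omega=\min\{n^{-1/25},\,\xi\vartheta^{-2}\}.
\]

\begin{lemma}\label{lem:emp}
Let $L\le\frac34\log_2n$. With probability at least $1-1/n$, for every $l\le L+1$ there is a symmetric kernel $E_l$ such that, on the whole sphere,
\[
|\hat\Sigma_l(x,x)-q_l|\lesssim\xi,\qquad \hat U_l=\cC_n(U_l+E_l),\qquad |E_l|\lesssim l^3\,\omega\,e_l^\gamma .
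\]
\end{lemma}

Fix a constant $\alpha_0$ with $\max\{1/2,\,2\gamma/D\}<\alpha_0<3/4$. We consider the following depths, with the associated frequency $\Lambda$:
\begin{equation}\label{eq:window}
\alpha_0\log_2n\le L\le\tfrac34\log_2n,\qquad \Lambda=\big(n/2^L\big)^{1/(D-\gamma)} .
\end{equation}

\begin{theorem}\label{thm:risk}
Assume \eqref{eq:window}. There are events $\Omega_n$, depending only on $\bX$, with $\PP(\Omega_n)\to1$, on which $\hat f(x_i)=y_i$ for all $i$. For every $0<s\le D-\gamma$,
\begin{equation}\label{eq:risk}
\sup_{\|f^*\|_{H^s}\le1}\EE\big[\II_{\Omega_n}\|\hat f-f^*\|_2^2\big]\asymp\Lambda^{-2s}+\frac{\Lambda^D}{n}.
\end{equation}
Moreover, $\EE[\II_{\Omega_n}\|\hat f-f^*\|_2^2]\to0$ for every $f^*\in L_2(P)$.
\end{theorem}

To interpret \eqref{eq:risk}, recall that ridge regression with eigenvalues $j^{\gamma-D}$ and penalty $\mu$ retains the degrees with $nj^{\gamma-D}\ge\mu$. For $\mu=2^L$ these are the degrees up to $\Lambda$, and the right side of \eqref{eq:risk} is the usual sum of squared bias and variance at that cutoff. The spike absorbs the residuals and so plays the part of the penalty. Because the bound is two-sided, it determines the best depth in \eqref{eq:window} up to a bounded number of layers.

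\section{UNREGULARIZED GRADIENT DESCENT FOR NOISY DATA}\label{sec:gd}
We now return to the finite network. Let $k_0=\lceil2\eta^{-1}n^2\log n\rceil$.

\begin{theorem}\label{thm:gd}
There is a constant $C_*=C_*(d,\varepsilon)$ with the following property. Assume \eqref{eq:window}, $f^*\in L_2(P)$, $m\ge n^{C_*}$ and $0<\eta\le1$. With probability tending to one, the iterates \eqref{eq:gd} converge and
\begin{equation}\label{eq:lin}
|\bu(k)-\by|\le(1-\eta n^{-2})^k\,|\bu(0)-\by|\qquad\text{for all }k\ge0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:track}
\sup_{k\ge k_0}\|f_{\bW(k)}-\hat f\|_2=O_\PP(1/n).
\end{equation}
Both statements hold uniformly over bounded sets of $f^*$ in $L_2(P)$.
\end{theorem}

By \eqref{eq:lin}, the limiting network fits every noisy label exactly. By \eqref{eq:track}, its behavior away from the training inputs is described by Theorem~\ref{thm:risk}. Balancing the two terms there gives our main result.

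\begin{theorem}\label{thm:main}
Let $d\ge12$, $m\ge n^{C_*}$ and $0<\eta\le1$. Let $D/2\le s\le D-\gamma$ and
\[
L=\frac{2s+\gamma}{2s+D}\,\log_2n+O(1).
\]
Then, with probability tending to one, GD converges to an interpolating network. Uniformly over $f^*$ in any ball of $H^s$,
\[
\sup_{k\ge k_0}\|f_{\bW(k)}-f^*\|_2^2=O_\PP\big(n^{-\frac{2s}{2s+D}}\big).
\]
In particular, for $f^*\in\cN$ and $L=\frac{d+\gamma}{2d-1}\log_2n+O(1)$, the rate is $n^{-d/(2d-1)}$. For every $f^*\in L_2(P)$, the left side tends to zero in probability.
\end{theorem}

\begin{remark}(Comparison with weight decay)
On $\cN$, \citet{hu2021} obtain the same rate with a penalty of order $n^{(d-1)/(2d-1)}$ and an iteration count that is bounded above as well as below. Theorem~\ref{thm:main} needs no penalty and includes $k=\infty$. It also covers all of $H^{d/2}$, whereas $\cN$ contains no harmonics of odd degree at least three, and it gives faster rates for smoother targets.
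\end{remark}

\begin{remark}(Range of validity)
The condition $\alpha_0>1/2$ makes the error in Lemma~\ref{lem:emp} small in operator norm. The condition $\alpha_0>2\gamma/D$ makes the spike narrower than the distance between the two closest inputs. Both hold at the optimal depth for all $s\ge D/2$ exactly when $D>3\gamma$, that is, $d\ge12$. We do not claim that these thresholds are sharp.
\end{remark}

\section{CONCLUSION AND DISCUSSION}
Batch normalization regularizes a deep ReLU network even when the batch is the whole sample and the training error is zero. Its strength doubles with each layer, and logarithmically many layers give the minimax rate. The exponential growth of gradients in BN networks, usually viewed as an obstacle to training, is what produces this effect.

Our analysis is confined to the kernel regime, with a width exponent that we have not optimized, and it uses the rotation invariance of the design. Rough targets, low dimensions and general input distributions remain open. It would also be useful to understand how the effect found here interacts with minibatch noise and with residual connections.

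\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{More notation}
Put $p=\gamma-2\in(1,2)$, $\beta=\chi/2<1$ and $c_0=1/(2\chi)>1/3$. Since $\theta\le2$,
\begin{equation}\label{eq:e}
\delta_l^\gamma=2^{-l},\qquad \delta_l^p=\beta^l\lesssim e_l^p\lesssim\chi^le_l^\gamma,\qquad
Pe_l^a(x,\cdot)\lesssim\delta_l^{\min\{a,D\}}\quad(0<a\ne D).
\end{equation}
The letters $c,C$ denote positive constants, and $\zeta\in(0,1)$ is a constant that may increase from line to line. For isotropic $A$, the norm $\|A\|_2:=\|A(x,\cdot)\|_2$ is the Hilbert--Schmidt norm of its integral operator, and $\cC_PA=A-\mu_0(A)$. If $A$ is also PSD, then $|A|\le A(x,x)=\tr A$. By the Schur product theorem, multiplication by a PSD kernel preserves $\preceq$.

Define
\[
\kappa_0(u)=\tfrac12+\tfrac1\pi\arcsin u,\qquad \kappa(u)=\chi\int_0^u\kappa_0 .
\]
All odd Taylor coefficients of $\kappa_0$ are positive. The function $\kappa$ is increasing and convex on $[-1,1]$, with $\kappa(1)=1$ and $\kappa(-1)=1-\chi$. It equals $\beta u$ plus an even series with nonnegative coefficients, so $0\le\kappa(u)-\beta u\le(1-\beta)u^2$.

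Let $(z_1,z_2)$ be centered Gaussian with variances $v_1,v_2>0$ and correlation $\rho$. Write $\Psi=\EE[(z_1)_+(z_2)_+]$ and $\Psi_{ab}=\EE[\partial_a\partial_b\{(z_1)_+(z_2)_+\}]$, with distributional derivatives. The arc-cosine formulas \citep{cho2009} give
\[
\Psi=\sqrt{v_1v_2}\,\Big(\frac1{2\pi}+c_0\kappa(\rho)\Big),\qquad
\Psi_{12}=\Psi_{21}=\frac{\kappa_0(\rho)}2,\qquad
\Psi_{11}=\frac{1}{2\pi}\sqrt{\frac{v_2}{v_1}(1-\rho^2)},
\]
and symmetrically for $\Psi_{22}$. The derivative of $\Psi$ in the covariance is $\Psi_{12}$, and its derivative in $v_a$ is $\Psi_{aa}/2$. For a kernel $A$, we let $\Psi(A)(x,x')$ be the value of $\Psi$ at the $2\times2$ restriction of $A$ to $(x,x')$.

The next lemma applies to one step of \eqref{eq:rec} with either measure $Q$. We drop the layer index and write $(A*B)(x,x')=Q[A(x,\cdot)B(\cdot,x')]$. Note that $\int\Sigma(x,x)\,dQ\le1$ in every layer.

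\begin{lemma}\label{lem:layer}
Let $\Sigma(x,x')=\langle\phi(x),\phi(x')\rangle$ have positive diagonal, and let $\mathsf M=Q[\phi\otimes\phi]$. For $t\ge0$, put $w(t)=\EE e^{-tS^2}$ and $\Sigma^t(x,x')=\langle\phi(x),(I+2t\mathsf M)^{-1}\phi(x')\rangle$. Let $\rho^t$ be the correlation kernel of $\Sigma^t$. Then
\begin{gather}
\frac{\Sigma}{1+2t\|\mathsf M\|_\op}\preceq\Sigma^t\preceq\Sigma,\qquad \Sigma^t=\Sigma-2t\,\Sigma*\Sigma^t,\qquad
(\log w)'=-\varepsilon-\int\Sigma^t(x,x)\,dQ,\label{eq:tilt}\\
\EE[h\otimes h]=\int_0^\infty w\,\Psi(\Sigma^t)\,dt,\qquad
\EE[\dot h\otimes\dot h]=\Theta J+\cR(\Theta),\qquad J=\frac12\int_0^\infty w\,\kappa_0(\rho^t)\,dt.\label{eq:layer}
\end{gather}
Here, with $\Gamma=\Theta*\Sigma^t$, $\Gamma'=\Sigma^t*\Gamma$ and $\tr\Gamma=\int\Gamma(x,x)\,dQ$,
\begin{equation}\label{eq:R}
\cR(\Theta)(x^1,x^2)=\int_0^\infty w\Big\{\frac{t^2}2(\tr\Gamma)\,\Psi(\Sigma^t)+\sum_{a,b=1}^2\Big(\frac{t^2}2\Gamma'-t\Gamma\Big)(x^a,x^b)\,\Psi_{ab}(\Sigma^t)\Big\}dt .
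\end{equation}
\end{lemma}
\begin{proof}
We use the Laplace method of \citet{yang2019}. Under the density $e^{-tS^2}/w(t)$, the process $z$ is centered Gaussian with covariance $\Sigma^t$. This and the resolvent identity give \eqref{eq:tilt}. Write $\EE_t$ for the tilted expectation, $G=z(x^1)_+z(x^2)_+$ and $(\Theta z)(x)=Q[\Theta(x,\cdot)z]$. Integrating out $\dot z$ gives
\[
\EE[\dot h(x^1)\dot h(x^2)]=\EE\Big[\Theta(x^1,x^2)\frac{\partial_1\partial_2G}{S^2}-\sum_a\frac{\partial_aG\,(\Theta z)(x^a)}{S^4}+\frac{G\,Q(z\,\Theta z)}{S^6}\Big].
\]
Insert $S^{-2j}=\int_0^\infty t^{j-1}e^{-tS^2}dt/(j-1)!$. Gaussian integration by parts yields
\[
\EE_t[\partial_aG\,(\Theta z)(x^a)]=\sum_b\Gamma(x^a,x^b)\Psi_{ab},\qquad
\EE_t[G\,Q(z\,\Theta z)]=(\tr\Gamma)\Psi+\sum_{a,b}\Gamma'(x^a,x^b)\Psi_{ab}.
\]
Degenerate pairs follow by continuity.
\end{proof}

\emph{In estimates involving $t$, implied constants may grow polynomially in $t$.} These factors disappear on integration, because $w(t)\le e^{-\varepsilon t}$.

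Call a sequence of kernels $J_l$ \emph{admissible} if $0\le J_l\le\chi(1+C\zeta^l)\min\{1,\frac12+Ce_l^p\}$. For a given pair of points, let $l_0\in[1,\infty]$ be the first index with $\delta_{l_0}\le\theta$. Then $e_l^\gamma\asymp2^{-(l-l_0)_+}$ and $\sum_{l\ge l_0}e_l^p\lesssim1$. Hence every admissible sequence satisfies
\begin{equation}\label{eq:prod}
\prod_{j=i}^{l-1}\frac{J_j}{\chi}\lesssim\Big(\frac{e_l}{e_i}\Big)^\gamma\qquad(i\le l).
\end{equation}

\section{Proof of Lemma \ref{lem:env}}\label{app:env}
Here $Q=P$. We first show that $b_l=\|\rho_l\|_2^2$ decays geometrically. The coupling between inputs is then a summable perturbation, and we can follow one pair of points at a time.

\paragraph{Step 1: Global contraction}
Put $q^t=\Sigma_l^t(x,x)$. The kernel $\rho_l^t$ is centered, and
\begin{equation}\label{eq:rhot}
\frac{\rho_l}{1+2t\sqrt{b_l}}\preceq\rho_l^t\preceq(1+2t\sqrt{b_l})\rho_l,\qquad |\rho_l^t-\rho_l|\le4tb_l,\qquad \|\rho_l^t\|_2^2\le b_l .
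\end{equation}
The first two claims follow from \eqref{eq:tilt}, using $\|\mathsf M\|_\op\le\sqrt{b_l}$ and $|\Sigma_l*\Sigma_l^t|\le q_l^2b_l$. For the third, draw an eigenvalue $\lambda$ of $\rho_l$, counted with multiplicity, with probability equal to its value. Put $g=1/(1+2tq_l\lambda)$. Then $g$ decreases in $\lambda$ while $\lambda g$ increases. Two applications of Chebyshev's association inequality give $\|\rho^t_l\|_2^2=\EE[\lambda g^2]/(\EE g)^2\le\EE\lambda=b_l$.

Let $\bar\kappa_t=\mu_0(\kappa(\rho_l^t))\in[0,(1-\beta)b_l]$. By \eqref{eq:layer},
\begin{equation}\label{eq:mix}
q_{l+1}=c_0\int w\,q^t(1-\bar\kappa_t)\,dt,\qquad
\rho_{l+1}=\int\frac{\kappa(\rho_l^t)-\bar\kappa_t}{1-\bar\kappa_t}\,\pi_l(t)\,dt,
\end{equation}
where $\pi_l$ is the probability density proportional to $wq^t(1-\bar\kappa_t)$. Since $w\ge e^{-(1+\varepsilon)t}$ and $q^t\ge q_l/(1+2t)$, we have $q_{l+1}>0$ and $\pi_l(t)\le Ce^{-\varepsilon t}$.

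We claim that every continuous isotropic correlation kernel $\rho$ with $b=\|\rho\|_2^2\le1/12$ satisfies
\begin{equation}\label{eq:four}
\|\rho^2\|_2\le0.9\,\|\rho\|_2 .
\end{equation}
Fix $x$ and let $B=\{x':\rho(x,x')^2\ge3/4\}$. Choose $x'\in B$ maximizing the smaller of its angles to $x$ and $-x$, and call this maximum $\phi$. As $x''$ ranges over the points with $x''^\top x'=x^\top x'$, its angle to $x$ takes every value in $[0,2\phi]$. The unit feature vectors of $x$ and $x''$ lie within angle $\pi/6$ of the same vector, namely that of $x'$ or its negative. Thus $\rho(x,\cdot)\ge1/2$ on the cap of radius $2\phi$ around $x$.

Write $V(\cdot)$ for the measure of a cap. We have shown that $V(2\phi)\le4b<1/2$, so $\phi<\pi/4$. Since $\sin2u\ge\sqrt2\sin u$ on $[0,\pi/4]$, we have $V(2\phi)\ge2^{d/2}V(\phi)$. Therefore $P(B)\le2V(\phi)\le2^{3-d/2}b$, and
\[
\|\rho^2\|_2^2\le\tfrac34b+\tfrac14P(B)\le\big(\tfrac34+2^{1-d/2}\big)b\le0.81\,b .
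\]
This proves \eqref{eq:four}. Now $b_1=1/d\le1/12$. If $b_l\le1/12$, then \eqref{eq:rhot}--\eqref{eq:four} give
\[
\sqrt{b_{l+1}}\le\frac{\beta+0.9(1-\beta)}{1-(1-\beta)/12}\sqrt{b_l}.
\]
The factor is less than one, so $b_l\lesssim\zeta^l$.

\paragraph{Step 2: The variance}
The variable $S^2$ has mean $q_l+\varepsilon$ and variance at most $2b_l$. Hence $0\le w(t)-e^{-t(q_l+\varepsilon)}\le t^2e^{-\varepsilon t}b_l$, and \eqref{eq:mix} gives
\[
\frac1{q_{l+1}}=\big(1+O(\zeta^l)\big)\Big(\frac1{c_0}+\frac{\varepsilon}{c_0}\cdot\frac1{q_l}\Big).
\]
As $\varepsilon<c_0$, it follows that $q_l\asymp1$ and, with $q_*=c_0-\varepsilon$,
\begin{equation}\label{eq:w}
q_l=q_*+O(\zeta^l),\qquad \int w\,dt=2\chi+O(\zeta^l),\qquad \int tw\,dt=c_0^{-2}+O(\zeta^l).
\end{equation}

\paragraph{Step 3: The correlation}
Let $u_l=1-\rho_l$ and $\varphi(u)=1-\kappa(1-u)$. The function $\varphi$ is increasing and concave on $[0,2]$, with $\varphi(u)\ge\min\{u,1\}$ and $\chi u(1-C\sqrt u)\le\varphi(u)\le\chi u$. Its iterates grow geometrically until they exceed a small constant, so the factors $1-C\sqrt u$ have a product bounded below. Thus $\varphi^{\circ l}(u)\asymp\min\{1,\chi^lu\}$.

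By \eqref{eq:rhot}, $1\pm\rho_l^t$ is within a factor $1+2t\sqrt{b_l}$ of $1\pm\rho_l$. Concavity gives $\varphi(\lambda u)\ge\lambda\varphi(u)$ for $\lambda\le1$. So, by \eqref{eq:mix}, $u_{l+1}$ is within a factor $1+C\zeta^l$ of $\varphi(u_l)$. Iterating with the same inequality, from $u_1=\theta^2/2$, we obtain
\begin{equation}\label{eq:u}
1-\rho_l\asymp\min\{1,\chi^l\theta^2\},\qquad \rho_l\ge-0.6\quad(l\ge2),
\end{equation}
where the second bound follows from \eqref{eq:mix} and $\kappa\ge1-\chi$.

Next, \eqref{eq:rhot} and \eqref{eq:mix} give $\rho_{l+1}=\kappa(\rho_l)+O(b_l)$, and so
\[
|\rho_{l+1}|\le\big(\beta+(1-\beta)|\rho_l|\big)|\rho_l|+Cb_l .
\]
For $l\ge l_1=\max\{l_0,2\}$, \eqref{eq:u} gives $|\rho_l|\le1-c$. The recursion is then a strict contraction with summable forcing, so $\sum_{l\ge l_1}|\rho_l|\lesssim1$. Any $j$ consecutive multipliers after $l_1$ therefore have product $O(\beta^j)$. Consequently, if $b_l\lesssim\lambda^l$ for some $\lambda<1$ with $\lambda\ne\beta$, then $|\rho_l|\lesssim e_l^p+\lambda^l$. By \eqref{eq:e}, this implies $b_l\lesssim\beta^{2l}+\lambda^{2l}$. After finitely many rounds we may take $\lambda<\beta$. Hence
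\begin{equation}\label{eq:rhoenv}
|\rho_l|+|\rho_l^t|\lesssim e_l^p,\qquad b_l\lesssim\beta^{2l}.
\end{equation}

\paragraph{Step 4: The tangent kernel}
By \eqref{eq:w} and \eqref{eq:rhoenv}, the kernels $J_l$ of Lemma~\ref{lem:layer} are admissible, and $J_l=\frac14\int w\,dt+O(e_l^p)$. Since $U_l$ is centered, $|\mu_0(U_lJ_l)|\lesssim\beta^l\|U_l\|_2$. The Cauchy--Schwarz inequality in \eqref{eq:R} gives the same bound for $|\cR(U_l)|$. Thus
\begin{equation}\label{eq:Urec}
U_{l+1}=U_lJ_l/\chi+O(\chi^{-l}e_l^p)+O(\beta^l\|U_l\|_2).
\end{equation}
Let $g_l=\sup|U_l|/e_l^\gamma$. As $D>2\gamma$, we have $\|U_l\|_2\lesssim g_l2^{-l}\lesssim g_le_l^\gamma$. Unrolling \eqref{eq:Urec} with \eqref{eq:prod} gives $g_l\lesssim1+\sum_{i<l}(1+\beta^ig_i)$. By the discrete Gr\"onwall inequality, $g_l\lesssim l$. The errors in \eqref{eq:Urec} are therefore $O(\zeta^l)$, and $U_l(x,x)\lesssim1$.

For the lower bound, put $\eta_l=\|\Theta_l\|_2/\varepsilon\lesssim l\beta^l$. The first term of $\dot h$ in \eqref{eq:hdot} has covariance $\Theta_lJ_l$. The second has covariance $\EE[S^{-4}P(z\,\Theta_lz)\,h\otimes h]\preceq\eta_l\EE[h\otimes h]$. Young's inequality with parameter $\eta_l$ gives
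\begin{equation}\label{eq:loew}
(1-\eta_l)\,\cC_P(\Theta_lJ_l)\preceq\Theta_{l+1}\preceq(1+\eta_l)\,\Theta_lJ_l+(2+\eta_l)\Sigma_{l+1}.
\end{equation}
On the diagonal, this implies $U_{l+1}(x,x)\ge(1-C\zeta^l)U_l(x,x)$, because $\|U_l\|_2\le U_l(x,x)$. Also $U_l(x,x)>0$ for each $l$, since $\Theta_l\succeq\Sigma_l$. Hence $U_l(x,x)\gtrsim1$. \qed

\section{Proof of Lemma \ref{lem:spec}}
\paragraph{Parts (a) and (b)}
The series of $\kappa_0$ and \eqref{eq:rhot} give $J_l\succeq\frac14\int w\,dt$, and $J_l\succeq c_M\rho_l^M$ for odd $M$. By \eqref{eq:loew}, for large $l$ we have both $U_{l+1}\succeq\frac12(1-C\zeta^l)U_l$ and $U_{l+1}\succeq c_M\cC_P(U_l\rho_l^M)$, with a new $c_M$. So there is a constant $l_2$ such that
\begin{equation}\label{eq:low}
K\succeq c_M2^{l-L}\,\cC_P(U_l\rho_l^M)\qquad(l_2\le l\le L).
\end{equation}
The case $l=L$ is (b).

By \eqref{eq:u}, $J_l/\chi=1+O(\zeta^l+\theta/\delta_l)$. So \eqref{eq:Urec} gives $|U_l-U_i|\lesssim\zeta^i+\theta/\delta_l$ for $i\le l$. Fix $i=l_2$ large, and use the continuity of $U_i$ together with $\inf_iU_i(x,x)>0$. We obtain $c_1,c_2>0$ such that $U_l\ge c_1$ whenever $\theta\le c_2\delta_l$ and $l\ge l_2$.

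Let $\mathsf P_j$ be the Gegenbauer polynomial with $\mathsf P_j(1)=1$, so that $\mu_j(A)=P[A(x,\cdot)\mathsf P_j(x^\top\cdot)]$. We have $|\mathsf P_j|\le1$, and $\mathsf P_j(\cos\phi)\ge1-j^2\phi^2/2$ by Bernstein's inequality for trigonometric polynomials. Let $j\le1/\delta_l$. After decreasing $c_2$, we have $\mathsf P_j\ge1/2$ and $\rho_l\ge1-C\theta^2/\delta_l^2\ge1/2$ on $\{\theta\le c_2\delta_l\}$. Restricting further to $\theta\le c_2\delta_l/\sqrt M$ shows that this region contributes at least $cM^{-D/2}\delta_l^D$ to $\mu_j(U_l\rho_l^M)$.

On the complement, $|\rho_l|\le\min\{1-c_3,Ce_l\}$, so the contribution is at most $C(1-c_3)^{M-D-1}\delta_l^D$ in absolute value. These constants do not depend on $M$. For a large fixed odd $M$ we get $\mu_j(U_l\rho_l^M)\gtrsim\delta_l^D$. Finally, let $l\ge l_2$ be the smallest index with $j\le1/\delta_l$. Then \eqref{eq:low} gives $\mu_j(K)\gtrsim2^{-L}\delta_l^{D-\gamma}\asymp2^{-L}j^{\gamma-D}$.

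\paragraph{Part (c)}
Write $R_i$ for any isotropic PSD kernel with $|R_i|\lesssim e_i^{D+1}$. This class is stable under multiplication by bounded isotropic PSD kernels. By \eqref{eq:rhoenv} and $p>1$, it contains $\rho_i^j$ for $j>D$. It also contains the parts of degree above $D$ of the series $\kappa(\rho_i^t)$ and $\kappa_0(\rho_i^t)$, after integration in $t$. Apply \eqref{eq:rhot} to the remaining terms of these series. Then \eqref{eq:mix} and \eqref{eq:loew} give
\begin{align*}
\rho_{i+1}&\preceq\beta(1+C\zeta^i)\rho_i+C\sum_{j=2}^D\rho_i^j+R_i,\\
U_{i+1}&\preceq\tfrac12(1+C\zeta^i)U_i+C\sum_{j=1}^DU_i\rho_i^j+C\chi^{-i}\rho_{i+1}+R_i .
\end{align*}
Multiplying these inequalities bounds $\rho_{i+1}^j$ and $U_{i+1}\rho_{i+1}^j$. The monomial of the same degree appears with coefficient $\beta^j(1+C\zeta^i)$ and $\frac12\beta^j(1+C\zeta^i)$, respectively. Apart from the source term $\chi^{-i}\rho_{i+1}$, all other monomials have higher degree and bounded coefficients. Define
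\[
G_i=\sum_{j=0}^DB^jU_i\rho_i^j,\qquad G_i'=\chi^{-i}\sum_{j=1}^DB^j\rho_i^j .
\]
Since $\beta<1$ and $\beta/\chi=1/2$, a large constant $B$ absorbs the higher-degree terms, and
\[
G'_{i+1}\preceq\tfrac12(1+C\zeta^i)G_i'+\chi^{-i}R_i,\qquad
G_{i+1}\preceq\tfrac12(1+C\zeta^i)G_i+CG_i'+R_i .
\]
Iterating from $l$ yields
\[
K\preceq G_{L+1}\preceq C2^{l-L}(G_l+LG_l')+\sum_{i=l}^L2^{i-L}(1+L\chi^{-i})R_i .
\]
We have $G_l(x,x)\lesssim1$, $G_l'(x,x)\lesssim\chi^{-l}$ and $L\le\chi^l$, so this is the required decomposition. \qed

\section{Proof of Lemma \ref{lem:emp}}
Write $(g\oplus g)(x,x')=g(x)+g(x')$ and call such kernels additive. They are annihilated by $\cC_n$. The idea is to track errors modulo additive kernels. Sampling errors of batch means then enter the next layer only through the nonlinear part of the activation, which is small for most pairs.

Hats refer to $Q=P_n$. We write $*_n$ and $*$ for composition under $P_n$ and $P$, and often drop the index $l$. Since $l\le\frac34\log_2n+1$,
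\begin{equation}\label{eq:small}
\xi\chi^l\lesssim n^{-0.085},\qquad \xi\lesssim n^{-0.16}\beta^l,\qquad \xi^2\lesssim2^{-l},
\end{equation}
and every fixed negative power of $n$ is $O(\zeta^l)$.

\paragraph{Step 1: Sampling bounds}
Consider the population functions
\[
\Sigma(x,\cdot),\quad U(x,\cdot),\quad \Sigma(x,\cdot)\Sigma^t(\cdot,x'),\quad U(x,\cdot)\Sigma^t(\cdot,x'),\quad \Sigma^t(x,\cdot)\,(U*\Sigma^t)(\cdot,x'),
\]
together with the finitely many products of $\omega$ and powers of $e$ used below. In the sup norm, they are H\"older continuous in $(x,x',t)$ with exponent $1/2$ and constant $n^C$. For $\Sigma$ and $\Sigma^t$ this follows from \eqref{eq:tilt} and \eqref{eq:u}. For $U$, \eqref{eq:hdot} gives
\[
\EE(\dot h(x)-\dot h(x'))^2\lesssim\EE(\dot z(x)-\dot z(x'))^2+\Theta_l(x,x)\arccos\rho_l(x,x').
\]
By induction $\Theta_l(x,x)-\Theta_l(x,x')\le C^l\theta$, and the Cauchy--Schwarz inequality gives the claim.

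Apply Bernstein's inequality on a net of polynomial size. With probability at least $1-1/n$, all these functions $\phi$, for all $l$ and $t\le n$, satisfy
\begin{equation}\label{eq:bern}
|(P_n-P)\phi|\lesssim\xi\|\phi\|_2+\xi^2\|\phi\|_\infty+n^{-3},\qquad
P_n\phi\lesssim P\phi+\xi^2\|\phi\|_\infty+n^{-3}\ \text{ if }\phi\ge0 .
\end{equation}
For $t>n$ these bounds hold trivially, by our convention on $t$. We work on this event. The term $n^{-3}$ is always negligible.

\paragraph{Step 2: The covariance}
We construct symmetric kernels $F_l$ with $\hat\Sigma_l=\cC_n(\Sigma_l+F_l)$, starting from $F_1=0$. Put $\Delta=\hat\Sigma_l-\Sigma_l$, $v(x)=\Delta(x,x)$, $\bar v=P_nv$, and
\[
\sX_l=\frac{\|v-\bar v\|_\infty+|\bar v|}{\xi},\qquad \sY_l=1+\sup\frac{|F_l|}{\xi\chi^le^\gamma}.
\]
We will show that $\sX_l\lesssim1$ and $\sY_l\lesssim l$. In the induction we may therefore assume $\sX_i+\sY_i\le n^{1/100}$ for $i\le l$.

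By \eqref{eq:bern}, $|P_n\Sigma(x,\cdot)|\lesssim\xi\beta^l$ and $P_ne^\gamma(x,\cdot)\lesssim2^{-l}$. Hence
\begin{equation}\label{eq:Delta}
\Delta=F_l+g\oplus g,\qquad \|g\|_\infty\lesssim\sY_l\xi\beta^l,\qquad |\Delta|\lesssim\sY_l\xi\chi^le^\gamma .
\end{equation}
In particular $\sX_1\lesssim1$ and $|\hat\Sigma|\lesssim e^p$. Again by \eqref{eq:bern}, $\|e^p(x,\cdot)\|_n\lesssim\beta^l$ and
\[
\|\Delta(x,\cdot)\|_n\lesssim\sY_l\xi\chi^l(2^{-l}+\xi)\lesssim\sY_l\xi\zeta^l .
\]
Let $\Delta^t=\hat\Sigma^t-\Sigma^t$. Subtracting the two resolvent identities in \eqref{eq:tilt} gives
\[
\Delta^t+2t\,\hat\Sigma*_n\Delta^t=\Delta-2t\big\{\Delta*_n\Sigma^t+(\Sigma*_n\Sigma^t-\Sigma*\Sigma^t)\big\}.
\]
The term in braces is $O(\sY_l\xi\zeta^l\beta^l+\xi\beta^{2l}+\xi^2)=O(\sY_l\xi\zeta^l\beta^l)$, by \eqref{eq:bern}, $4p<D$ and \eqref{eq:small}. Since $\hat\Sigma$ is PSD on $L_2(P_n)$, we get $\|\Delta^t(\cdot,x')\|_n\lesssim\sY_l\xi\zeta^l$. Substituting this back gives
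\begin{equation}\label{eq:Deltat}
\Delta^t=\Delta+O(\sY_l\xi\zeta^l\beta^l).
\end{equation}
By the last identity in \eqref{eq:tilt}, $\log(\hat w/w)=-t\bar v+O(\sY_l\xi\zeta^l)$. As $w,\hat w\le e^{-\varepsilon t}$,
\begin{equation}\label{eq:what}
\hat w-w=-t\bar v\,w+O\big((\sX_l+\sY_l)\xi\zeta^le^{-\varepsilon t}\big).
\end{equation}

Let $\Psi^\circ=\Psi-(v_1+v_2)/(4\pi)$, and put $\Xi=\int w\Psi^\circ(\Sigma^t)\,dt$ and $\hat\Xi=\int\hat w\Psi^\circ(\hat\Sigma^t)\,dt$. Then $\hat\Sigma_{l+1}=\cC_n\hat\Xi$, and $\Sigma_{l+1}-\Xi$ is constant. Consider the segment between the $2\times2$ restrictions of $\Sigma^t$ and $\hat\Sigma^t$. Along it, the variances are at least $c/(1+t)$ and differ from $q^t$ by $O((\sX_l+\zeta^l\sY_l)\xi)$, while the correlation is $O(e^p)$. So the derivatives of $\Psi^\circ$ in the variances, $\Psi_{aa}/2-1/(4\pi)$, are $O(e^p)$. Its derivative in the covariance lies in $[0,1/2]$ and equals $1/4+O(e^p)$. Also $|\Psi^\circ(\Sigma^t)|\lesssim e^p$. The mean value theorem and \eqref{eq:Delta}--\eqref{eq:what} now give
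\[
F_{l+1}:=\hat\Xi-\Xi-\frac14\Big(\int\hat w\,dt\Big)\,g\oplus g=\tilde J_lF_l+O\big((\sX_l+\zeta^l\sY_l)\,\xi e^p\big),
\]
with $\tilde J_l$ admissible. This $F_{l+1}$ satisfies $\hat\Sigma_{l+1}=\cC_n(\Sigma_{l+1}+F_{l+1})$. By \eqref{eq:e} and \eqref{eq:prod},
\begin{equation}\label{eq:Y}
\sY_{l+1}\lesssim\sX_l+\sY_l,\qquad \sY_{l+1}\lesssim1+\sum_{i\le l}(\sX_i+\zeta^i\sY_i).
\end{equation}

On the diagonal, $\Psi^\circ$ is exactly $c_0$ times the variance. Using \eqref{eq:w}, \eqref{eq:Deltat}, \eqref{eq:what}, and \eqref{eq:Delta} at layers $l$ and $l+1$, we find
\[
\hat\Sigma_{l+1}(x,x)-q_{l+1}=v(x)-\frac{q_*}{c_0}\bar v+O\big((\sX_l+\sY_l)\xi\zeta^l\big).
\]
Since $0<q_*<c_0$, the leading map leaves $v-\bar v$ unchanged and shrinks $\bar v$. Thus $\sX_{l+1}\le\sX_l+C\zeta^l(\sX_l+\sY_l)$. Together with \eqref{eq:Y}, this gives
\[
\sX_{l+1}+\frac{\sY_{l+1}}{l+1}\lesssim1+\sum_{i\le l}i\zeta^i\Big(\sX_i+\frac{\sY_i}i\Big).
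\]
Gr\"onwall's inequality closes the induction and proves the first assertion of the lemma.

We record a consequence. We have $|\hat\rho^t-\rho^t|\lesssim l\xi\min\{\chi^l,\theta^{-2}\}$. By \eqref{eq:rhot} and \eqref{eq:u}, $1-(\rho^t)^2\gtrsim\min\{1,\chi^l\vartheta^2\}$. For $a,b\in[-1,1]$,
\[
|\arccos a-\arccos b|\lesssim\min\big\{|a-b|^{1/2},\,|a-b|/\sqrt{1-a^2}\big\}.
\]
With $\vartheta\le\theta$ and \eqref{eq:small}, the two angles therefore differ by $O(l\omega)$. Each of $\Psi$ and $\Psi_{ab}$ is Lipschitz in the angle and the variances. Writing $\Psi_\bullet$ for any of them, we obtain
\begin{equation}\label{eq:Psi}
\Psi_\bullet(\hat\Sigma^t)=\Psi_\bullet(\Sigma^t)+O(l\omega),\qquad
\Psi_\bullet(\hat\Sigma^t)=\Psi_\bullet(q^tI_2)+O(e^p),\qquad |\hat w-w|\lesssim\xi e^{-\varepsilon t}.
\end{equation}
In particular, $\hat J_l$ is admissible and $\hat J_l=J_l+O(l\omega)$.

\paragraph{Step 3: The tangent kernel}
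Start from $E_1=0$, and put
\[
\sZ_l=l^2+\sup\frac{|E_l|}{\omega e^\gamma},\qquad \nu=\xi(2^{-l}+\xi).
\]
By \eqref{eq:e}, \eqref{eq:small} and $\xi\le\omega$,
\begin{equation}\label{eq:nu}
\nu e^p\lesssim\zeta^l\,\omega e^\gamma .
\end{equation}
As in \eqref{eq:Delta}, we have $\hat U=U+E_l+g'\oplus g'$ with $\|g'\|_\infty\lesssim\sZ_l\nu$.

Define $\Gamma,\Gamma'$ as in Lemma~\ref{lem:layer}, with $U$ in place of $\Theta$. They are $O(l2^{-l}\beta^l)$. We claim that
\begin{equation}\label{eq:Gamma}
|\hat\Gamma-\Gamma|+|\hat\Gamma'-\Gamma'|\lesssim\sZ_l\,\nu e^p,\qquad |\tr\hat\Gamma-\tr\Gamma|\lesssim\sZ_l\nu .
\end{equation}
Write
\[
\hat\Gamma-\Gamma=E_l*_n\hat\Sigma^t+(g'\oplus g')*_n\hat\Sigma^t+U*_n\Delta^t+(U*_n\Sigma^t-U*\Sigma^t).
\]
The triangle inequality gives $\sup_ye^p(x,y)e^p(y,x')\lesssim e^p(x,x')$. Since $2\gamma<2(\gamma+p)<11\le D$, H\"older's inequality gives
\begin{gather*}
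P[\omega e^\gamma(x,\cdot)\,e^p(\cdot,x')]\lesssim\xi2^{-l}\beta^l,\qquad
P[e^\gamma(x,\cdot)\,e^\gamma(\cdot,x')]\lesssim4^{-l},\\
\|e^\gamma(x,\cdot)\,e^p(\cdot,x')\|_2\lesssim2^{-l}\beta^l .
\end{gather*}
We also have $|\hat\Sigma^t|\lesssim e^p$ and $|\Delta^t|\lesssim l\xi\chi^le^\gamma$. By \eqref{eq:bern}, the first, third and fourth terms are $O(\sZ_l(\xi2^{-l}\beta^l+\xi^2e^p))$. The second is $O(\sZ_l\nu\beta^l)$. This proves \eqref{eq:Gamma} for $\Gamma$, and also for the trace, because $\Gamma(x,x)$ is constant. Next,
\[
\hat\Gamma'-\Gamma'=\hat\Sigma^t*_n(\hat\Gamma-\Gamma)+\Delta^t*_n\Gamma+(\Sigma^t*_n\Gamma-\Sigma^t*\Gamma).
\]
The first term is $O(\sZ_l\nu\beta^l)$, and the other two are $O(l\xi\|\Gamma\|_\infty)$. This proves the claim.

We now compare \eqref{eq:R} for the two measures. Changing $w$ and $\Psi_\bullet$ while keeping $\Gamma,\Gamma'$ fixed costs $O(l^22^{-l}\beta^l\omega)=O(\omega e^\gamma)$, by \eqref{eq:Psi}. Changing $\Gamma,\Gamma'$ in the terms with $a\ne b$ costs $O(\sZ_l\nu e^p)$. In each remaining term, the change in $\Gamma$, $\Gamma'$ or $\tr\Gamma$ is $O(\sZ_l\nu)$ and depends on at most one of the two points. By the second formula in \eqref{eq:Psi}, these terms sum to an additive kernel plus $O(\sZ_l\nu e^p)$.

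The principal term changes by
\[
\hat U\hat J-UJ=E_l\hat J+(g'\oplus g')\hat J+U(\hat J-J).
\]
The middle term is additive up to $O(\sZ_l\nu e^p)$, and the last is $O(l^2\omega e^\gamma)$. Finally, the source term in \eqref{eq:rec} contributes $\chi^{-l-1}F_{l+1}=O(l\omega e^\gamma)$. Discard the additive kernels and use \eqref{eq:nu}. We obtain $\hat U_{l+1}=\cC_n(U_{l+1}+E_{l+1})$ with $E_{l+1}$ symmetric and
\[
E_{l+1}=E_l\hat J_l/\chi+O\big((l^2+\zeta^l\sZ_l)\,\omega e_l^\gamma\big).
\]
By \eqref{eq:prod}, $\sZ_{l+1}\lesssim l^3+\sum_{i\le l}\zeta^i\sZ_i$. Hence $\sZ_l\lesssim l^3$. \qed

\section{Proof of Theorem \ref{thm:risk}}\label{app:risk}
We use the matrix Chernoff inequality \citep{tropp2012} in the following form. Let $\mathsf S$ be a sum of independent PSD $N\times N$ matrices of norm at most $b$. If $\EE\mathsf S\preceq I$, then $\mathsf S\preceq2I$ except with probability $Ne^{-1/(3b)}$. If $\EE\mathsf S=I$, then also $\mathsf S\succeq I/2$ except with probability $Ne^{-1/(8b)}$.

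Let $\Omega_n$ be the intersection of the event \eqref{eq:bern} with the events in Steps 1 and 2. Each has probability tending to one. Write $E=E_{L+1}$. Note that \eqref{eq:window} gives $n^{1/4}\le\Lambda^D\le n^{3/4}$ and $\Lambda\le1/\delta_L$.

\paragraph{Step 1: Invertibility}
By a union bound, all distances between training inputs exceed $n^{-2/D}/\log n$ with probability tending to one. Since $\alpha_0>2\gamma/D$, we then have $e_L(x_i,x_j)\le n^{-c}$ for $i\ne j$. For a large fixed odd $M$, the Gram matrix of $U_L\rho_L^M$ has diagonal $\gtrsim1$ and off-diagonal entries $O(n^{-2})$. Lemma~\ref{lem:spec}(b) gives $K(\bX,\bX)\succeq cI$ on $\one^\perp$.

Since $\alpha_0>1/2$, Lemma~\ref{lem:emp} and \eqref{eq:bern} give
\begin{equation}\label{eq:Erow}
\sup_x\sum_i|E(x,x_i)|+n\sup_xP|E(x,\cdot)|\lesssim L^3\big(n\xi2^{-L}+n^{-1/25}\log n\big)\to0 .
\end{equation}
Thus $\|E(\bX,\bX)\|_\op\to0$, and
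\begin{equation}\label{eq:gram}
\hat U_{L+1}(\bX,\bX)\succeq cI\quad\text{on }\one^\perp .
\end{equation}
It follows that $\cI\by$ is the unique interpolant of the form $b+(K+E)(\cdot,\bX)\bc$ with $b\in\RR$ and $\bc\perp\one$, and that $|\bc|\lesssim|\by|$.

\paragraph{Step 2: Splitting the kernel}
Apply Lemma~\ref{lem:spec}(c) with the largest $l$ such that $\delta_l\ge1/\Lambda$. Summing geometric series and using $D>2\gamma$, we get
\[
\tr A\lesssim\frac{\Lambda^D}n,\qquad P|R(x,\cdot)|\lesssim\frac1n,\qquad \|R\|_2^2\lesssim\frac{\Lambda^D}{n^2},\qquad |R|\lesssim e_L^\gamma .
\]
Let $V$ be spanned by the harmonics of all degrees $j$ with $j\le\Lambda$ or $\mu_j(A)>1/n$. Then $\dim V\lesssim\Lambda^D$. Let $V^+$ be spanned by $V$ and the harmonics of degree at most $\Lambda\log n$. By the addition formula, the squares of an orthonormal basis of $V^+$ sum to $\dim V^+\le n^{4/5}$ at every point. Matrix Chernoff gives
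\begin{equation}\label{eq:equiv}
\tfrac12\|g\|_2^2\le\|g\|_n^2\le2\|g\|_2^2\qquad(g\in V^+).
\end{equation}

A subscript $\perp$ denotes the part of a kernel on $V^\perp$. We have $K_\perp\preceq A_\perp+R$, and therefore $\|K_\perp\|_\op\lesssim1/n$ and $\|K_\perp\|_2^2\lesssim\Lambda^D/n^2$. We next check that $\|K_\perp(\bX,\bX)\|_\op\lesssim1$, by bounding three Gram matrices.
\begin{itemize}
\item The part of $A_\perp$ with eigenvalues in $[n^{-3},n^{-1}]$ has rank $O(n^3)$ and diagonal $O(n^{-1/4})$. By matrix Chernoff applied to its feature vectors, its Gram matrix has norm at most $2$.
\item The rest of $A_\perp$ has bounded diagonal. The off-diagonal part of its Gram matrix has expected squared Frobenius norm $O(1/n)$.
\item The matrix $R(\bX,\bX)$ has bounded diagonal and, by Step 1, off-diagonal entries $O(n^{-c})$. Its absolute row sums have mean $O(1)$. Bernstein's inequality for the entries truncated at this level shows that all the row sums are $O(1)$.
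\end{itemize}

Put $H=K_\perp+E$, and view $H(\cdot,\bX)$ as an operator from $\RR^n$ to $L_2(P)$. Then
\begin{equation}\label{eq:H}
\|H(\bX,\bX)\|_\op\lesssim1,\qquad \|H(\cdot,\bX)\|_\op^2\lesssim\frac1n,\qquad \|H(\cdot,\bX)\|_\HS^2\lesssim\frac{\Lambda^D}n .
\end{equation}
For $K_\perp$, the last two quantities are at most $\|K_\perp\|_\op\|K_\perp(\bX,\bX)\|_\op$ and $n\|K_\perp\|_2^2$. For $E$, the operator norms follow from \eqref{eq:Erow} and Schur's test. Its squared Hilbert--Schmidt norm is $O(nL^6\xi4^{-L})$, since $\omega^2\le\xi\vartheta^{-2}$ and $2\gamma+2<D$. This is at most $2^{-L}\le\Lambda^D/n$.

\paragraph{Step 3: Variance}
By Step 1, $\cI\by=g+H(\cdot,\bX)\bc$, where $g\in V$ and $\bc$ are linear in $\by$. Interpolation and \eqref{eq:H} give $|g(\bX)|\lesssim|\by|$, so $\|g\|_2^2\lesssim|\by|^2/n$ by \eqref{eq:equiv}. The map $\by\mapsto g$ has rank $O(\Lambda^D)$. Hence
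\begin{equation}\label{eq:I}
\|\cI\|_\op^2\lesssim1/n,\qquad \|\cI\|_\HS^2\lesssim\Lambda^D/n .
\end{equation}
This bounds the second term of the conditional risk, which is $\|\cI f^*(\bX)-f^*\|_2^2+\sigma^2\|\cI\|_\HS^2$.

\paragraph{Step 4: Bias}
Let $\|f^*\|_{H^s}\le1$. Write $f^*=Pf^*+f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ collects the degrees $1\le j\le\Lambda$. Let $\phi=K^{-1}f_{\rm lo}$. Lemma~\ref{lem:spec}(a) and $s\le D-\gamma$ give $\|\phi\|_2\lesssim2^L\Lambda^{D-\gamma-s}=n\Lambda^{-s}$. By \eqref{eq:equiv}, there is $\bc\in\RR^n$ with
\[
\sum_ic_ig(x_i)=P(\phi g)\quad\text{for all }g\in V,\qquad |\bc|^2\le\frac{2\|\phi\|_2^2}n\lesssim n\Lambda^{-2s}.
\]
Then $\bc\perp\one$ and $(K-K_\perp)(\cdot,\bX)\bc=f_{\rm lo}$. By the uniqueness in Step 1, $\cI$ reproduces $Pf^*+f_{\rm lo}+H(\cdot,\bX)\bc$. So, with $r=f_{\rm hi}-H(\cdot,\bX)\bc$, \eqref{eq:H} and \eqref{eq:I} give
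\[
\|\cI f^*(\bX)-f^*\|_2^2=\|\cI r(\bX)-r\|_2^2\lesssim\|r\|_n^2+\|r\|_2^2\lesssim\|f_{\rm hi}\|_n^2+\Lambda^{-2s}.
\]
Since $\EE\|f_{\rm hi}\|_n^2\le\Lambda^{-2s}$, the upper bound in \eqref{eq:risk} follows. For $f^*\in L_2(P)$, approximate $f^*$ by a polynomial and bound the remainder with \eqref{eq:I}. This proves consistency.

\paragraph{Step 5: Lower bound}
Fix $a>0$, and let $Y_1,\dots,Y_N$ be an orthonormal basis of the harmonics of degree at most $a\Lambda$, so that $N\asymp(a\Lambda)^D$. By \eqref{eq:equiv},
\begin{equation}\label{eq:sumY}
\sum_{j=1}^N\|\cI Y_j(\bX)\|_2^2\le2n\|\cI\|_\HS^2\qquad\text{on }\Omega_n .
\end{equation}
If $a$ is a large constant, \eqref{eq:I} shows that $\EE[\II_{\Omega_n}\|\cI Y_j(\bX)\|_2^2]\le1/16$ for some $j$. The target $Y_j/\|Y_j\|_{H^s}$ then has expected squared bias $\gtrsim\Lambda^{-2s}$ on $\Omega_n$.

If $a$ is a small constant, Step 4 gives $\EE[\II_{\Omega_n}\|\cI Y_j(\bX)-Y_j\|_2^2]\le1/16$ for all $j$. Each term on the left of \eqref{eq:sumY} then has expectation at least $1/4$ on $\Omega_n$. Thus $\EE[\II_{\Omega_n}\|\cI\|_\HS^2]\gtrsim\Lambda^D/n$. \qed

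\section{Proofs of main theorems in Section \ref{sec:gd}}\label{app:gd}
\subsection{Proof of Theorem \ref{thm:gd}}
We identify the tangent kernel at initialization, show that the gradients are stable, and then follow the iterates. Counting sign changes is the method of \citet{du2019} and \citet{allenzhu2019}. The additional point is to ensure that powers of $n$ do not accumulate over the layers.

Fix $\bX\in\Omega_n$ and a test point $x_0$. Write $\lesssim_*$ and $O_*$ for bounds up to a factor $(n\log m)^C$, with $C=C(d,\varepsilon)$ the same in all layers. Since $L\le\log_2n$, we have $C^L\lesssim_*1$. The probabilistic estimates in Steps 1 and 2 are Gaussian and Bernstein tail bounds, after truncation at $O_*(1)$ where needed. There are polynomially many of them, so they hold together with probability at least $1-m^{-10}$. They include $\|W^l\|_\op\le C\sqrt m$ and $|a|\le C\sqrt m$.

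Index vectors $z\in\RR^{n+1}$ by $x_0,\dots,x_n$. Put $\psi(z)=(z_+-P_nz_+)/S(z)$, where $S(z)^2=\varepsilon+\|z\|_n^2$. The centered preactivations form arrays $Z^l\in\RR^{m\times(n+1)}$ with
\[
H^l=\psi(Z^l),\qquad Z^{l+1}=m^{-1/2}W^{l+1}H^l,
\]
where $\psi$ acts on each row. The output is $\bar y+\tau m^{-1/2}a^\top H^L$. The norm bounds on the weights give $|H^l(x)|\le C^l\sqrt m$ for every input $x$. The entries of $Z^l$ are conditionally Gaussian, hence $O_*(1)$.

Call a linear map on arrays \emph{tame} if it has three properties. The training columns of its output depend only on the training columns of its input. Its training-to-training and test-to-test blocks have norm at most $C$. Its remaining block has norm $O_*(1)$. Because tame maps are block triangular, a product of $O(L)$ of them has norm $O_*(1)$.

Multiplication by $W^l/\sqrt m$ is tame. So is the derivative $\psi'(z)$ if the test coordinate of $z$ is $O_*(1)$, by \eqref{eq:hdot} and $\|z\|_n\le S(z)$. Under the same condition on $z$ alone, $\psi(z')-\psi(z)$ is a tame map applied to $z'-z$. This follows from
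\[
\frac{z'_+}{S(z')}-\frac{z_+}{S(z)}=\frac{z'_+-z_+}{S(z')}+\frac{z_+}{S(z)}\cdot\frac{S(z)-S(z')}{S(z')},\qquad |S(z)-S(z')|\le\|z-z'\|_n .
\]

\paragraph{Step 1: Initialization}
Let $\dot\bW$ be an independent copy of the hidden weights. The derivatives in this direction satisfy
\[
\dot H^l=\psi'(Z^l)\dot Z^l,\qquad \dot Z^{l+1}=m^{-1/2}(\dot W^{l+1}H^l+W^{l+1}\dot H^l).
\]
We construct ideal arrays $(Z_*^l,\dot Z_*^l)$ whose rows are i.i.d.\ centered Gaussian with covariance $\mathrm{diag}(\hat\Sigma_l,\hat\Theta_l)$. For $l=1$ we take the actual arrays. By Lemma~\ref{lem:emp}, all ideal entries are $O_*(1)$.

Apply layer $l+1$ to the ideal arrays of layer $l$. Conditionally on the past, the resulting rows are i.i.d.\ Gaussian. Their covariance $\mathsf V$ consists of empirical second moments of $m$ independent rows. By \eqref{eq:rec} and the symmetry of $\dot z$, its mean is $\mathsf V_0=\mathrm{diag}(\hat\Sigma_{l+1},\hat\Theta_{l+1})$. So $\|\mathsf V-\mathsf V_0\|_\op\lesssim_*m^{-1/2}$. Enlarging the probability space, write the result as $\mathsf G\mathsf V^{1/2}$, with $\mathsf G$ standard Gaussian and independent of the past. Define the next ideal arrays as $\mathsf G\mathsf V_0^{1/2}$. Since $\|\mathsf V^{1/2}-\mathsf V_0^{1/2}\|_\op\le\|\mathsf V-\mathsf V_0\|_\op^{1/2}$, this replacement costs $O_*(m^{1/4})$ in Frobenius norm. The errors propagate through tame maps, so
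\[
\|Z^l-Z_*^l\|_F\lesssim_*m^{1/4}.
\]

Since $\hat\Sigma_l(x,x)\gtrsim1$, only $O_*(m^{5/6})$ entries of $Z_*^l$ have absolute value below $m^{-1/6}$. Any array $Z'$ with $\|Z'-Z^l_*\|_F\lesssim_*m^{1/4}$ therefore differs in sign from $Z_*^l$ in $O_*(m^{5/6})$ entries. On rows with a common sign pattern and entries $O_*(1)$, the map $\psi'$ has Lipschitz constant $O_*(1)$. Hence, if such a $Z'$ and an array $B$ both have entries $O_*(1)$, then
\begin{equation}\label{eq:flip}
\|(\psi'(Z')-\psi'(Z_*^l))B\|_F\lesssim_*m^{5/12},
\end{equation}
and likewise for the transposed derivatives. Take $Z'=Z^l$ and $B=\dot Z_*^l$, and propagate through tame maps again. This gives $\|\dot Z^l-\dot Z^l_*\|_F\lesssim_*m^{5/12}$, and consequently
\[
\tfrac1m\big(H^{L\top}H^L+\dot H^{L\top}\dot H^L\big)=\hat\Theta_{L+1}+O_*(m^{-1/12}).
\]

Let $\mathsf J_i$ be the Jacobian of $H^L(x_i)$ in the hidden weights. It has rank at most $m$ and norm $O_*(1)$. The Hanson--Wright inequality \citep{rv2013} states that $|g^\top Mg-\tr M|\le Cu\|M\|_F$ with probability at least $1-2e^{-u}$, for standard Gaussian $g$ and $u\ge1$. So $a^\top\mathsf J_i\mathsf J_j^\top a$ and $\dot H^L(x_i)^\top\dot H^L(x_j)=\dot\bW^\top\mathsf J_i^\top\mathsf J_j\dot\bW$ both equal $\tr(\mathsf J_i\mathsf J_j^\top)+O_*(\sqrt m)$. We conclude that
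\begin{equation}\label{eq:ntk}
\langle\nabla f_{\bW(0)}(x_i),\nabla f_{\bW(0)}(x_j)\rangle=\tau^2\hat\Theta_{L+1}(x_i,x_j)+O_*(m^{-1/12}),\qquad 0\le i,j\le n .
\end{equation}

\paragraph{Step 2: Stability}
Let $|\bW'-\bW(0)|\le2n^3$, and mark the corresponding arrays with primes. Tameness gives $\|Z'^l-Z^l\|_F+\|H'^l-H^l\|_F\lesssim_*1$.

Fix $i$, and let $B^l$ be the gradient of $a^\top H^L(x_i)$ with respect to the array $H^l$. Then $B^{l-1}=m^{-1/2}W^{l\top}\psi'(Z^l)^\top B^l$. At initialization, each entry of $B^l$ is a linear form in $a$ whose coefficient vector is independent of $a$ and has norm $O_*(1)$. So these entries are $O_*(1)$. Applying \eqref{eq:flip} to both $Z'^l$ and $Z^l$, we obtain, in Frobenius norm,
\[
B'^{l-1}-B^{l-1}=m^{-1/2}W'^{l\top}\psi'(Z'^l)^\top(B'^l-B^l)+O_*(m^{5/12}).
\]
Thus $\|B'^l-B^l\|_F\lesssim_*m^{5/12}$. For $l\ge2$, the gradient of $f_\bW(x_i)$ in $W^l$ is $\tau m^{-1}[\psi'(Z^l)^\top B^l](H^{l-1})^\top$. The same formula holds for $l=1$ with $H^0$ equal to $\sqrt m$ times the centered inputs. The gradient in $a$ is $\tau m^{-1/2}H^L(x_i)$. It follows that
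\begin{equation}\label{eq:stab}
\sup_{|\bW'-\bW(0)|\le2n^3}|\nabla f_{\bW'}(x_i)-\nabla f_{\bW(0)}(x_i)|\lesssim_*m^{-1/12},\qquad 0\le i\le n .
\end{equation}
These gradients can be integrated along any segment. Indeed, each preactivation is Lipschitz on the segment, and its derivative vanishes almost everywhere on its zero set.

\paragraph{Step 3: The iterates}
Choose $C_*$ so large that all terms $O_*(m^{-1/12})$ below are $o(n^{-2})$. By Fubini's theorem and Markov's inequality, with probability at least $1-2m^{-5}$, the bounds \eqref{eq:ntk} and \eqref{eq:stab} hold for the training inputs and for all $x_0$ outside a set of measure $m^{-5}$.

Let $g_0=f_{\bW(0)}-\bar y$. Given the hidden weights, $g_0(x)$ is centered Gaussian with variance $\tau^2|H^L(x)|^2/m$. By Step 1, this is $O(\tau^2)$ except with probability $m^{-10}$, and it is $O_*(1)$ whenever the norm bounds hold. Hence $\|g_0\|_2+\|g_0\|_n=O_\PP(1/n)$.

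The residual $\br(k)=\bu(k)-\by$ is orthogonal to $\one$. With probability tending to one, $|\by|\le n$ and $|\br(0)|\le2n$. By \eqref{eq:gram} and Lemma~\ref{lem:emp}, the eigenvalues of $\mathsf T=\tau^2\hat\Theta_{L+1}(\bX,\bX)$ on $\one^\perp$ lie in
\[
[c\chi^Ln^{-2},\,C\chi^Ln^{-1}]\subset[2n^{-2},\,1/2].
\]
Suppose that \eqref{eq:lin} holds up to step $k$ and that the iterates so far lie in the ball of \eqref{eq:stab}. The Jacobian of $\bu$ has norm at most $1$ there. The path up to step $k+1$ thus has length at most $\sum_{j\le k}\eta|\br(j)|\le2n^3$, so $\bW(k+1)$ is also in the ball. By \eqref{eq:ntk} and \eqref{eq:stab},
\[
\br(k+1)=(I-\eta\mathsf T)\br(k)+O_*(m^{-1/12})\,\eta|\br(k)| .
\]
This proves \eqref{eq:lin} by induction. The path has finite length, so the iterates converge.

Put $\bc(k)=-\eta\sum_{j<k}\br(j)\in\one^\perp$. Summing the increments of the output gives
\[
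f_{\bW(k)}(x)-f_{\bW(0)}(x)=\tau^2\hat\Theta_{L+1}(x,\bX)\bc(k)+O_*(m^{-1/12}),
\]
uniformly in $k$, at the training inputs and at every nonexceptional $x$. At the training inputs this reads $\mathsf T\bc(k)=\br(k)-\br(0)+O_*(m^{-1/12})$. Solving for $\bc(k)$ yields
\[
f_{\bW(k)}=\hat f+g_0-\cI g_0(\bX)+\cI\br(k)+O_*(m^{-1/12})
\]
outside the exceptional set. On that set, $|f_{\bW(k)}|+|\hat f|\lesssim_*\sqrt m$ by the norm bounds, so it contributes $O_*(m^{-4})$ to the squared error. For $k\ge k_0$ we have $|\br(k)|\le2/n$, and \eqref{eq:I} gives \eqref{eq:track}. The target entered only through the event $|\by|\le n$, which gives the stated uniformity. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Let $\alpha=(2s+\gamma)/(2s+D)$. For $D/2\le s\le D-\gamma$ and $D\ge11>3\gamma$,
\[
\max\Big\{\frac12,\frac{2\gamma}D\Big\}<\frac{D+\gamma}{2D}\le\alpha\le\frac{2D-\gamma}{3D-2\gamma}<\frac34 .
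\]
So \eqref{eq:window} holds for a suitable $\alpha_0$, with $\Lambda\asymp n^{1/(2s+D)}$. Both terms in \eqref{eq:risk} are then of order $n^{-2s/(2s+D)}$. The rate and the consistency follow from Theorem~\ref{thm:risk}, Markov's inequality and Theorem~\ref{thm:gd}. For $\cN\subset H^{d/2}$, take $s=d/2$, which lies in $[D/2,D-\gamma]$. \qed

\end{document}
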